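# Two observations per jump: recovering the driving noise of a Graph Ornstein-Uhlenbeck process at a fixed mesh size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Graph Ornstein-Uhlenbeck (GrOU) process whose nodes jump independently at rate $\lambda$, on top of a small background Lévy noise, and ask how finely it must be sampled for the driving noise to be recoverable. Existing methods need the mesh size $\Delta$ to vanish. We prove that large paths, lattices and regular graphs with few short cycles have instead a sharp threshold at $\lambda\Delta=1/2$, for every non-zero network effect. Below it, the Lévy increments and the path between observations are recovered with an error per node that vanishes with the background noise, uniformly over large graphs. On lattices a local filter suffices. Above it, every estimator has an error floor. In the same limit, the share of the Fisher information about the conditional mean that survives the jumps has upper limit $(1-2\lambda\Delta)_+$. On the complete graph, recovery fails at every mesh size.

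## 1. Introduction

Lévy-driven Ornstein-Uhlenbeck processes are standard models for mean-reverting quantities exposed to shocks, such as prices, volatilities and wind power production. The GrOU process of Courgeau and Veraart [7] places one such quantity on each node of a graph and lets neighbours act on each other's drift. In [8], the same authors fit it to discrete observations. Two steps of their procedure target the unobserved noise: jumps are filtered out by thresholding each node separately, and the Lévy increments are recovered by a trapezoidal rule. Both are justified by sending the mesh size to zero, as one would for a single node.

In this article, we ask whether the graph can take the place of the vanishing mesh. At an isolated node, a jump of size $z$ that occurs $u$ time units before the next observation is seen as $ze^{-\theta_2u}$, so an old large jump looks like a recent small one. On a graph the jump leaks to other nodes, and the amount leaked dates it. The difficulty is that, at a fixed mesh size, a positive fraction of those nodes jump during the same step, some of them several times.

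We show that all these jumps can be disentangled when there are more than two observations per jump, and not when there are fewer. The threshold is the same for a large class of graphs, including the *Polymer* and *Lattice* topologies of [8]. It depends neither on the jump distribution nor on the strength of the network effect. For the *Complete* topology of [8], no fixed mesh size is fine enough.

Jump filtering by thresholds [16, 17] and the recovery results of Brockwell and Schlemm [4] and Ferrazzano and Fuchs [12] all require $\Delta\to0$. Later work on GrOU and related models [5, 10, 15] is mainly concerned with the drift. In dynamical sampling, Aldroubi et al. [3] recover impulsive forcing terms of a linear evolution equation, provided that consecutive impulses are more than three sampling steps apart. Here, a graph with $d$ nodes has about $\lambda\Delta d$ impulses in *each* step. To our knowledge, neither recovery in this regime nor its threshold has been established before.

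The count of two unknowns per jump is the *rate of innovation* of Vetterli, Marziliano and Blu [18], who attain it with special sampling kernels. Similar counts are attained in analog compression with generic or purpose-built measurement matrices [1, 11, 20]. Our measurement is a single local operator imposed by the model, and it is non-linear in the jump times. The complete graph shows that the count can then be wrong. Above the threshold, the usual dimension argument [20] only bounds the error by a power of the noise level, whereas we obtain a floor.

The proofs borrow three ideas. We average an entropy derivative over scales, as in [13, 19]. We identify points from their common tangent space, as in the theory of secant varieties [6]. We count dimensions on infinite graphs by mass transport [2].

In Section 2, we define the model and the recovery problem. Section 3 contains the results and Section 4 concludes. Technical results are collected in Appendix A, and the theorems are proved in Appendices B and C.

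## 2. The GrOU process and the recovery problem

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $e_j$ for the coordinate vectors. Entropy, differential entropy and mutual information are denoted by $H$, $h$ and $I(\cdot\,;\cdot)$. The ball of radius $R$ around a node $j$ is $\mathcal N_R(j)$. The positive constants $c,C$ may change from line to line. They never depend on the number of nodes or on the background noise.

### 2.2. The process

Let $\overline{\mathbf A}$ be the row-normalised adjacency matrix of an undirected graph with $d$ nodes. The $\boldsymbol\theta$-GrOU process is the stationary solution of
$$d\mathbb Y_t=-Q\,\mathbb Y_t\,dt+d\mathbb L_t,\qquad Q=\theta_2\mathbf I+\theta_1\overline{\mathbf A},\qquad \theta_2>|\theta_1|>0 .$$

**Assumption 1.** We have $\mathbb L=\mathbb J+\sigma\mathbb Z$ with $\sigma\in[0,1]$, where:

1. the components of $\mathbb J$ are independent compound Poisson processes with intensity $\lambda>0$, whose jump density $f$ has bounded variation and a finite second moment;
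2. $\mathbb Z$ is a Lévy process independent of $\mathbb J$ with $\mathrm E\|\mathbb Z_1\|^2\le d$.

The background noise $\mathbb Z$ may have a Brownian part, infinite jump activity and any dependence between nodes.

### 2.3. Large graphs

We consider graphs $G_n$ with $d=d_n\to\infty$ nodes.

**Assumption 2.** The degrees are uniformly bounded, and there is an infinite, connected, vertex-transitive graph $G$ with root $o$ such that:

1. for every $R$, all but a vanishing fraction of the nodes of $G_n$ have a rooted $R$-ball isomorphic to $\mathcal N_R(o)$;
2. for some $\alpha\in(0,1]$, the spectral measure $\mathsf m$ of $\overline{\mathbf A}_G$ at $e_o$ satisfies $\mathsf m([a,b])\le C(b-a)^\alpha$ for all $a<b$.

Paths, cycles, boxes and tori in any dimension $p$ qualify with $\alpha=1/2$, since $\mathsf m$ is then the law of the average of $p$ independent cosines of uniform angles. So do regular graphs of fixed degree at least three with few short cycles, for which $\mathsf m$ has the bounded Kesten–McKay density.

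### 2.4. The recovery risk

The process is observed on a deterministic, possibly non-uniform grid $t_0<\dots<t_N$. We fix one step $(t_k,t_{k+1}]$, of length $\Delta$, and write
$$\kappa:=\lambda\Delta$$
for the mean number of jumps per node in this step. The model parameters are treated as known; see Remark 3.3.

**Definition 2.1.** For $\tau\in(t_k,t_{k+1}]$, the recovery risk is
$$\mathcal R_n(\tau):=\frac1d\,\mathrm E\big\|\mathbb L_\tau-\mathbb L_{t_k}-\mathrm E(\mathbb L_\tau-\mathbb L_{t_k}\mid \mathbb Y_{t_0},\dots,\mathbb Y_{t_N})\big\|^2 .$$

This is the smallest mean squared error per node of any estimator. The case $\tau=t_{k+1}$ is the recovery of the Lévy increment considered in [8].

## 3. Asymptotic theory at a fixed mesh size

### 3.1. The threshold

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold and let $\tau\in(t_k,t_{k+1}]$.*

*(i) If $\kappa<1/2$, then*
$$\lim_{\sigma\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathbb Z}\ \mathcal R_n(\tau)=0 .$$

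*(ii) If $\kappa>1/2$ and $\mathbb Z$ is a standard Brownian motion, then there are $c,\sigma_0>0$ such that*
$$\liminf_{n\to\infty}\mathcal R_n(\tau)\ge c\qquad\text{for all }\sigma\in(0,\sigma_0].$$

*Proof.* See Appendices B.1 and C.1. ∎

The order of the limits matters. In (i), the noise level needed for a given accuracy does not shrink as the graph grows, so the statement is stronger than identifiability on each finite graph. On a non-uniform grid, the criterion applies to each step separately.

### 3.2. A local jump filter

Let $X:=\mathbb Y_{t_{k+1}}-e^{-\Delta Q}\mathbb Y_{t_k}$ be the innovation of the step. Recall that $G$ is *amenable* if it has finite sets whose boundary is negligible compared with their size. All lattices are amenable.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, that $G$ is amenable and that $\kappa<1/2$. For every $\tau$ and $\varepsilon>0$, there are $R$, $C_\varepsilon$ and a bounded Lipschitz function $\Psi$, not depending on $n$, $\sigma$ or $\mathbb Z$, with the following property. For any random vectors $\widetilde X$ such that $\mathrm E\|\widetilde X-X\|^2\le\sigma^2d$,*
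$$\limsup_{n\to\infty}\frac1d\sum_{j}\mathrm E\Big|L^{(j)}_\tau-L^{(j)}_{t_k}-\Psi\big(\widetilde X|_{\mathcal N_R(j)}\big)\Big|^2\le\varepsilon+C_\varepsilon\sigma^2 .$$
*Here $\mathcal N_R(j)$ is identified with $\mathcal N_R(o)$, except at a vanishing fraction of nodes where the estimate is set to zero.*

*Proof.* See Appendix B.2. ∎

**Remark 3.3.** The error $\widetilde X-X$ may depend on the jumps, which allows $\boldsymbol\theta$ to be unknown. Suppose that the true parameter is within $\delta$ of $\boldsymbol\theta^0$. Then $\mathbb Y_{t_{k+1}}-e^{-\Delta Q(\boldsymbol\theta^0)}\mathbb Y_{t_k}$ differs by $O(\delta^2d)$ in mean square from the innovation that the same noise would produce under $\boldsymbol\theta^0$. Each filter therefore works on a neighbourhood of its parameter. Finitely many filters cover a compact parameter set, and any consistent estimator can select among them.

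### 3.3. The information left by the jumps

In [8], the jumps cost nothing in the high-frequency limit. To measure their cost at a fixed mesh size, let $\mathbb Z$ be a standard Brownian motion and let $\mathcal J$ be the Fisher information matrix of $X$ for a shift of its mean. If the jumps were known, this matrix would be $(\sigma^2\Omega)^{-1}$, where $\Omega:=\int_0^\Delta e^{-uQ}e^{-uQ^\top}du$. The share that survives is
$$\mathrm{eff}_n(\sigma):=d^{-1}\mathrm{tr}(\sigma^2\Omega\,\mathcal J)\in[0,1].$$

**Theorem 3.4.** *Under Assumptions 1 and 2, for every $\kappa>0$,*
$$\limsup_{\sigma\downarrow0}\ \limsup_{n\to\infty}\ \mathrm{eff}_n(\sigma)=(1-2\kappa)_+ .$$

*Proof.* See Appendix C.2. ∎

For isolated nodes, the limit is $e^{-\kappa}$ by [19]. Coupling thus makes the jumps recoverable, but it also makes each of them spoil two coordinates.

### 3.4. Impact of the graph topology

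**Proposition 3.5.** *Suppose that Assumption 1 holds and that the graphs $G_n$ are complete, or have no edges. Then the conclusion of Theorem 3.1(ii) holds for every $\kappa>0$.*

*Proof.* See Appendix C.3. ∎

On the complete graph, all jumps leak in the same direction, so the leaks cannot be told apart.

## 4. Conclusion

On the graphs of Assumption 2, the Lévy increments of a GrOU process with a small background noise can be recovered at a fixed mesh size, and the critical sampling rate is two observations per jump. We have not settled recovery at exactly $\lambda\Delta=1/2$. Our proof gives no rate in $\sigma$ and no bound on the radius of the local filter. Graphs whose spectral measure has atoms, and large jumps shared by several nodes, are also left for future research.

## Appendix A. Technical results

### A.1. Intuition and notation

The data are equivalent to $\mathbb Y_{t_0}$ and the innovations of all steps. Apart from $X$, these are independent of the noise on $(t_k,t_{k+1}]$, so only $X$ matters.

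Let $\nu_j$ be the number of jumps at node $j$ during the step. Jump $m$ has node $j_m$, size $z_m$ and age $u_m\in[0,\Delta]$ at time $t_{k+1}$. Given the counts, the ages and sizes are independent and the ages are uniform. We write $\omega=\{(j_m,u_m)\}$ for the positions and $\mu$ for the positions together with the sizes. Then
$$X=\xi+\chi,\qquad \xi=\sum_mz_m\gamma(j_m,u_m),\qquad\gamma(j,u):=e^{-uQ}e_j,$$
where $\chi$ is independent of $\mu$ and $\mathrm E\|\chi\|^2\le C\sigma^2d$.

Replacing $\mathbb L$ by $\mathbb J$ in Definition 2.1 changes $\mathcal R_n^{1/2}$ by at most $C\sigma$. It therefore suffices to study the estimation of
$$\mathcal I_j:=\sum_{m:\,j_m=j}z_m\mathbb 1\{u_m\ge t_{k+1}-\tau\}.$$

A dot denotes $\partial_u$. The *tangent space* $T(\omega)$ is the closed span of the vectors $\gamma(y),\dot\gamma(y)$, $y\in\omega$. Below the threshold, we show that the observation determines $T(\omega)$ and that $T(\omega)$ determines $\omega$. Above it, we show that the tangent vectors fill the space well enough for $\xi$ to have finite entropy per node.

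For finite $\omega$ and $\eta>0$, put
$$M(\omega):=\sum_{y\in\omega}\big(\gamma(y)\gamma(y)^\top+\dot\gamma(y)\dot\gamma(y)^\top\big),\qquad B_\eta(\omega):=\eta\,(M(\omega)+\eta)^{-1}.$$
The same notation is used on $\ell^2(G)$, where $B_\eta(\omega)$ is the decreasing strong limit over finite subsets of $\omega$. In both cases,
$$\langle x,B_\eta(\omega)x\rangle=\inf_{a,b}\Big\{\Big\|x-\sum_{y\in\omega}\big(a_y\gamma(y)+b_y\dot\gamma(y)\big)\Big\|^2+\eta\sum_{y\in\omega}(a_y^2+b_y^2)\Big\},\tag{A.1}$$
the infimum being over finitely supported coefficients. Hence $B_\eta$ decreases to the projection $P_{T^\perp}$ as $\eta\downarrow0$.

If random configurations $\omega_n$ on $G_n$ converge locally in law to $\omega$ on $G$, then
$$\limsup_n\,d^{-1}\mathrm E\,\mathrm{tr}\,B_\eta(\omega_n)\le \mathrm E\langle e_o,B_\eta(\omega)e_o\rangle .\tag{A.2}$$
Indeed, discarding the jumps outside $\mathcal N_R(j)$ increases $\langle e_j,B_\eta e_j\rangle$. The result is a bounded continuous function of the remaining jumps, and it converges to its counterpart on $G$ by the power series of $e^{-uQ}$. Letting $R\to\infty$ gives (A.2).

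### A.2. Entropy estimates

In this subsection, we allow any curves $\gamma(j,u)=\sum_p\frac{u^p}{p!}F_pe_j$ with $d\times d$ matrices satisfying $\|F_p\|\le C^{p+1}$, and any square-integrable $\chi$ independent of $\mu$. For a vector $x$, set
$$x_j^*:=\sum_{p\ge0}\frac{\Delta^p}{p!}\sum_{l=0}^2\big|(F_{p+l}^\top x)_j\big| .$$
Then $|\langle\partial_u^l\gamma(j,u),x\rangle|\le x_j^*$ for $l\le2$ and $u\in[0,\Delta]$, and $\|x^*\|\le C\|x\|$. By duality, for $l\le 2$ and any ages $v_m$,
$$\Big\|\sum_ma_m\partial_u^l\gamma(j_m,v_m)\Big\|^2\le C\sum_j\Big(\sum_{m:\,j_m=j}|a_m|\Big)^2 .\tag{A.3}$$
This bound also holds on $\ell^2(G)$.

Let $W$ be a standard Gaussian vector independent of everything else. If $x$ is a conditional expectation of $W$, or a difference of two, then $\mathrm E(x_j^*)^4\le C$ by Jensen's inequality. The Cauchy–Schwarz inequality gives
$$\mathrm E\langle x,M(\omega)x\rangle\le2\,\mathrm E\sum_j\nu_j(x_j^*)^2\le C\big(d\,\mathrm E\|x\|^2\big)^{1/2}.\tag{A.4}$$

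Now let $x$ be a conditional expectation of $W$ and let $\widetilde\omega$ be any configuration independent of $W$. We have $\mathrm E\|x\|^2=\mathrm E\langle x,W\rangle$ and $2\langle x,W\rangle\le\langle x,B_\eta^{-1}x\rangle+\langle W,B_\eta W\rangle$. Therefore
$$\mathrm E\|x\|^2\le \mathrm E\,\mathrm{tr}\,B_\eta(\widetilde\omega)+\eta^{-1}\mathrm E\langle x,M(\widetilde\omega)x\rangle .\tag{A.5}$$

Divide $[0,\Delta]$ into $r$ equal cells, and let $\mathcal C_r$ record the counts $\nu_j$ and the cell of each age. For $s\in(0,1]$, define
$$w_s:=\mathrm E(W\mid X+sW),\qquad w_s^r:=\mathrm E(W\mid X+sW,\ \mathcal C_r).$$
The score of $X+sW$ is $-w_s/s$, so de Bruijn's identity [9] reads
$$s\,\partial_s\,h(X+sW)=\mathrm E\|w_s\|^2,\qquad s\,\partial_s\,h(X+sW\mid\mathcal C_r)=\mathrm E\|w_s^r\|^2 .\tag{A.6}$$

**Lemma A.1.** *We have $\mathrm E\langle w_s^r,M(\omega)w_s^r\rangle\le Cd\,(r^{-1}+\sqrt{rs})^{2/3}$.*

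*Proof.* Condition on $\mathcal C_r$ and fix a jump $m$, at node $j$, whose cell has left endpoint $a$. We treat two cases together:
$$(x,v,b)=(z_m,\ \gamma(j,a),\ 1)\qquad\text{and}\qquad(x,v,b)=(u_m,\ \dot\gamma(j,a),\ z_m).$$
Condition further on $\chi$ and on all ages and sizes except $x$. Then $X=X(x)$ is a smooth curve with $\|v-X'(x)/b\|\le C/r$, and $x$ has a density $\pi$ of total variation at most $Cr$.

Let $\varphi_s$ be the density of $sW$. Under this conditioning,
$$\mathrm E\big|\mathrm E(\langle v,W\rangle\mid X+sW)\big|=s\int\Big|\int v\cdot\nabla\varphi_s(y-X(x))\,\pi(x)\,dx\Big|\,dy .$$
Replacing $v$ by $X'(x)/b$ changes the right-hand side by at most $C/r$. The inner integrand then becomes $-b^{-1}\pi(x)\,\partial_x[\varphi_s(y-X(x))]$, and integration by parts bounds the whole expression by $Crs/|b|$.

The left-hand side is also at most $C$. As $f$ is bounded, $\mathrm E\min(1,rs/|z_m|)\le C\sqrt{rs}$. Jensen's inequality thus yields
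$$\mathrm E\big(|\langle v,w_s^r\rangle|\ \big|\ \mathcal C_r\big)\le C(r^{-1}+\sqrt{rs}).$$
The conditional fourth moment is bounded. By Hölder's inequality, the conditional second moment is at most $C(r^{-1}+\sqrt{rs})^{2/3}$. We sum over the jumps. Moving from the cell endpoints back to the true ages costs at most $Cr^{-2}\mathrm E\sum_j\nu_j((w_s^r)^*_j)^2\le Cr^{-2}d$. ∎

**Lemma A.2.** *Suppose that $\mathrm E\|\chi\|^2\le\varepsilon^2d$. Put $\ell=\log(1/\varepsilon)$ and draw $s$ independently with density proportional to $1/s$ on $[\varepsilon,1/\ell]$. As $\varepsilon\to0$, uniformly in $d$:*

*(i) $\mathrm E\|w_s\|^2\ge d\,(1-2\kappa-o(1))$;*

*(ii) if $(\mu',X)$ has the same law as $(\mu,X)$, then for each fixed $\eta>0$ the superposition $\omega+\omega'$ satisfies $\mathrm E\,\mathrm{tr}\,B_\eta(\omega+\omega')\ge d\,(1-2\kappa-o(1))$.*

*Proof.* Round all ages and sizes to precision $\varepsilon$. The rounded configuration has entropy at most $d(2\kappa\ell+C)$. By (A.3), it predicts $X+\varepsilon W$ with mean squared error at most $C\varepsilon^2d$. The Gaussian maximum entropy bound gives
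$$h(X+\varepsilon W)\le-d(1-2\kappa)\ell+Cd .$$
On the other hand, $h(X+W/\ell)\ge h(W/\ell)\ge-d\log\ell$. Integrating (A.6) proves (i).

Take $r=\lceil\sqrt\ell\,\rceil$. Since $w_s$ is a conditional expectation of $w_s^r$, (A.6) gives
$$\int_\varepsilon^{1/\ell}\mathrm E\|w_s^r-w_s\|^2\frac{ds}s=I(\mathcal C_r;X+\varepsilon W)-I(\mathcal C_r;X+W/\ell)\le H(\mathcal C_r)\le Cd\log\ell .$$
Hence $\mathrm E\|w_s^r-w_s\|^2=o(d)$ for the random $s$. By (A.4) and Lemma A.1, $\mathrm E\langle w_s,M(\omega)w_s\rangle=o(d)$. The same holds with $\omega'$, because $w_s$ is a function of $(X,W,s)$. Now (ii) follows from (i) and (A.5) with $\widetilde\omega=\omega+\omega'$. ∎

### A.3. The tangent space on the limit graph

We now work on $G$, where $Q$ is symmetric and positive definite, and $\omega$ is a Poisson process with $\kappa$ points per node. We use the following standard facts.

**Local limits and mass transport** [2, Sections 2–3]. A local limit in law of the graphs $G_n$ carrying random marks can be realised as a random marking of $G$ that is invariant under its automorphisms. For any invariant marking and any equivariant function $\mathsf t\ge0$ of two nodes and the marks,
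$$\mathrm E\sum_j\mathsf t(o,j)=\mathrm E\sum_j\mathsf t(j,o).$$

**The Mecke formula and the Poincaré inequality** [14]. With $U$ independent and uniform on $[0,\Delta]$, for non-negative $F_1$ and bounded $F_2$,
$$\mathrm E\sum_{y\in\omega}F_1(y,\omega\setminus y)=\kappa\sum_j\mathrm EF_1((j,U),\omega),\qquad\mathrm{Var}\,F_2\le\kappa\sum_j\mathrm E\big(F_2(\omega+(j,U))-F_2(\omega)\big)^2 .$$

For an equivariant random closed subspace $S$ of $\ell^2(G)$, put $\dim S:=\mathrm E\langle e_o,P_Se_o\rangle$. This is additive over orthogonal sums and vanishes only if $S=\{0\}$ almost surely. By (A.3), the operator
$$D(a,b):=\sum_{y=(j,u)\in\omega}\nu_j^{-1/2}\big(a_y\gamma(y)+b_y\dot\gamma(y)\big)$$
is bounded on $\ell^2(\omega)^2$, and its range is dense in $T=T(\omega)$. Let $D'$ be any bounded equivariant operator between the same spaces. Transporting the squared entries of the partial isometry in its polar decomposition gives
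$$\dim\overline{\mathrm{ran}}\,D'\le2\,\mathrm E\nu_o=2\kappa,\quad\text{with equality if $D'$ is injective.}\tag{A.7}$$

For $K\geq 1$, define the operator $\rho_K:=K^{-1}\int_0^Ke^{isQ}e_oe_o^\top e^{-isQ}ds$ on the complexified space. It is positive with trace one, and its translates over all nodes sum to the identity. By mass transport,
$$\mathrm E\,\mathrm{tr}(\rho_KB)=\mathrm E\langle e_o,Be_o\rangle\quad\text{for every equivariant }0\preceq B\preceq\mathbf I.\tag{A.8}$$
By Assumption 2 and a dyadic decomposition,
$$\|\rho_K\|^2\le\mathrm{tr}\,\rho_K^2\le\iint\min\Big\{1,\frac4{K^2\theta_1^2(a-b)^2}\Big\}\,\mathsf m(da)\,\mathsf m(db)\le CK^{-\alpha}.\tag{A.9}$$

We write $\omega_\Lambda$ for the points of $\omega$ whose node lies in $\Lambda$.

**Lemma A.3.** *We have $\dim T=\min(1,2\kappa)$. If $\kappa<1/2$, then almost surely:*

*(a) each curve $\gamma(j,\cdot)$ spans an infinite-dimensional space modulo $T$;*

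*(b) for each $y\in\omega$, the vectors $\gamma(y),\dot\gamma(y)$ are linearly independent modulo $T(\omega\setminus y)$, so that $D$ is injective;*

*(c) $T_\infty:=\bigcap_{\Lambda\text{ finite}}T(\omega_{\Lambda^c})=\{0\}$.*

*Proof.* Consider the event that $\gamma(o,\cdot)$ spans a finite-dimensional space modulo $T$. It is unaffected by changes at finitely many nodes, so it has probability zero or one.

Suppose that it has probability one, and call this finite dimension $p$. By analyticity, the complex closed span of the curve contains every $e^{isQ}e_o$. Hence $\mathrm{tr}(\rho_KP_{T^\perp})\le\min(1,p\|\rho_K\|)$, which tends to zero as $K\to\infty$. By (A.8) and dominated convergence, $\dim T=1$. By (A.7), this forces $\kappa\ge1/2$.

Suppose that it has probability zero. Then (a) holds by transitivity. If an analytic curve spans an infinite-dimensional space, any finite number of its successive derivatives are linearly independent outside a discrete set, by the Wronskian criterion. The Mecke formula therefore gives (b), and $\dim T=2\kappa$ by (A.7).

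Finally, $T_\infty\subset T(\omega\setminus y)$ for every $y\in\omega$, so (b) shows that $P_{T_\infty^\perp}D$ is also injective. Its range is dense in $T\ominus T_\infty$. Thus $\dim T-\dim T_\infty=2\kappa$, which proves (c). ∎

**Lemma A.4.** *If $\kappa<1/2$, then almost surely $\omega=\{y:\ \gamma(y)\in T\text{ and }\dot\gamma(y)\in T\}$.*

*Proof.* Fix a finite set $\Lambda$ and a node $i$. Condition on $\omega_{\Lambda^c}$ and on the counts in $\Lambda$, and project all vectors onto $T(\omega_{\Lambda^c})^\perp$. Let $c_1,\dots,c_p$ be the projected curves of the jumps in $\Lambda$, let $u=(u_1,\dots,u_p)$ be their ages, and let $c$ be the projection of $\gamma(i,\cdot)$.

By Lemma A.3(a), choosing the ages one at a time, the $3p$ vectors $c_m(u_m),\dot c_m(u_m),\ddot c_m(u_m)$ are linearly independent for $u$ in an open set $\mathcal U$ of full measure. Put $T_u=\mathrm{span}\{c_m(u_m),\dot c_m(u_m):m\le p\}$.

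*Claim.* For almost every $u$, any $v$ with $c(v),\dot c(v)\in T_u$ satisfies $c(v)=\sum_ma_mc_m(u_m)$ with at most one non-zero coefficient.

The function $\phi(u,v)=\mathrm{dist}(c(v),T_u)^2$ is analytic on $\mathcal U\times\mathbb R$, and by Lemma A.3(a) it is not identically zero in $v$ for any $u$. Each of its zeros therefore lies in a set $\{\partial_v^l\phi=0\ne\partial_v^{l+1}\phi\}$. By the implicit function theorem, the zeros are covered by countably many graphs of analytic functions $v(u)$ defined on balls in $\mathcal U$.

On each such ball, the condition $c(v(u)),\dot c(v(u))\in T_u$ holds either on a null set or everywhere, by analyticity. In the second case, write
$$c(v(u))=\sum_m\big(a_m(u)\,c_m(u_m)+b_m(u)\,\dot c_m(u_m)\big)$$
with analytic coefficients. Differentiating in $u_m$ shows that $b_m\ddot c_m\in T_u$, so all the $b_m$ vanish identically. The same differentiation now gives
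$$a_m\dot c_m(u_m)\equiv\frac{\partial v}{\partial u_m}\,\dot c(v(u))\quad\text{modulo }\mathrm{span}\{c_l(u_l):l\le p\}.$$
The vectors $\dot c_m(u_m)$ are independent modulo this span, so at most one $a_m$ is non-zero. This proves the claim.

Almost surely, the claim holds for all $\Lambda$ and $i$ at once. Let $\gamma(y),\dot\gamma(y)\in T$. For each $\Lambda$,
$$\gamma(y)\equiv\sum_{x\in\omega_\Lambda}a_x\gamma(x)\quad\text{modulo }T(\omega_{\Lambda^c}),$$
with at most one non-zero coefficient. Reducing modulo $T(\omega\setminus x)$ and using Lemma A.3(b) shows that $a_x$ does not depend on $\Lambda$. By Lemma A.3(c), $\gamma(y)=a\gamma(x)$ for some $x\in\omega$.

With $y=(i,v)$ and $x=(j,u)$, this reads $e^{(u-v)Q}e_i=ae_j$. Positive definiteness forces $i=j$. Moreover $u=v$, since otherwise $e_i$ would be an eigenvector of $Q$ and $\mathsf m$ would have an atom. ∎

**Lemma A.5.** *Let $\kappa<1/2$ and let $(\mu,\mu')$ be an invariant coupling of two copies of the jump configuration on $G$. If $\xi=\xi'$ and $\dim T(\omega+\omega')\le2\kappa$, then $\mu=\mu'$ almost surely.*

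*Proof.* Both $T(\omega)$ and $T(\omega')$ are subspaces of $T(\omega+\omega')$ of dimension $2\kappa$, so they coincide with it. Lemma A.4 gives $\omega=\omega'$.

Given $\omega$, each of the families $(z_y)$ and $(z'_y)$ is i.i.d. with density $f$. Let $b_{yx}$ be the conditional correlation of $z'_y$ and $z_x$. Bessel's inequality gives $\sum_xb_{yx}^2\le1$. Writing $j(y)$ for the node of $y$, mass transport yields
$$\mathrm E\sum_{x:\,j(x)=o}\ \sum_y\nu_{j(y)}b_{yx}^2\le\mathrm E\nu_o^2<\infty .$$
Thus $(\nu_{j(y)}^{1/2}b_{yx})_y\in\ell^2(\omega)$ for every $x$. Each coordinate of $\sum_y\gamma(y)$ converges absolutely, so we may take the conditional covariance of $\xi=\xi'$ with $z_x$. This gives $\gamma(x)=\sum_yb_{yx}\gamma(y)$. As $D$ is injective, $b_{xx}=1$, and hence $z'_x=z_x$. ∎

### A.4. Small singular values above the threshold

On $G$, put $g(\kappa,\eta):=\mathrm E\langle e_o,B_\eta(\omega)e_o\rangle$, where $\kappa$ varies through $\lambda$ and $\Delta$ is fixed. This function is non-increasing in $\kappa$. By Lemma A.3, it decreases to $(1-2\kappa)_+$ as $\eta\downarrow0$. The error floor requires a rate.

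**Lemma A.6.** *If $\kappa>1/2$, then $\int_0^1g(\kappa,\eta)\,d\eta/\eta<\infty$.*

*Proof.* We must show that $\Phi(\kappa,x):=1+\int_0^xg(\kappa,e^{-v})\,dv$ is bounded in $x$. Fix $1/2<\kappa_1<\kappa_2<\kappa_3$.

*Step 1: adding one jump.* Let $\Gamma$ have the two columns $\gamma(y),\dot\gamma(y)$. Woodbury's identity gives
$$\delta_yB:=B_\eta(\omega)-B_\eta(\omega+y)=B_\eta\Gamma(\eta+\Gamma^\top B_\eta\Gamma)^{-1}\Gamma^\top B_\eta .$$
This operator has rank at most two and lies between $0$ and $\mathbf I$. With $y=(o,U)$, define
$$\beta(\kappa,\eta):=\mathrm E\,\mathrm{tr}\,\delta_yB,\qquad\mathcal L(\kappa,\eta):=\mathrm E\log\det\big(\mathbf I_2+\eta^{-1}\Gamma^\top B_\eta\Gamma\big).$$

Add independent jumps with mean $t$ per node on a finite set $\Lambda$, and keep only the event that exactly one is added. By monotonicity,
$$g(\kappa,\eta)-g(\kappa+t,\eta)\ge te^{-t|\Lambda|}\sum_{j\in\Lambda}\mathrm E\langle e_o,\delta_{(j,U)}B\,e_o\rangle .$$
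By mass transport, the sum increases to $\beta$ as $\Lambda$ exhausts $G$. Hence
$$\beta\le-\partial_\kappa g\quad\text{for almost every }\kappa.\tag{A.10}$$

Differentiating the determinant in $\eta$ for finite configurations and passing to the limit gives
$$\mathcal L(\kappa,\eta)=\mathcal L(\kappa,1)+\int_\eta^1\beta(\kappa,v)\,\frac{dv}v,\qquad\mathcal L(\kappa,1)\le C .$$
We integrate this over $[\kappa_1,\kappa_2]$ and use (A.10). Since $\mathcal L$ is non-increasing in $\kappa$,
$$\mathcal L(\kappa,e^{-x})\le C\,\Phi(\kappa_1,x)\quad\text{for all }\kappa\ge\kappa_2 .\tag{A.11}$$

*Step 2: a second moment bound.* Let $x$ be large, put $\eta=e^{-x}$, and suppose that $g(\kappa_3,\eta)\ge x^{-2}$. By (A.10), $\int_{\kappa_2}^{\kappa_3}(\beta/g)\,d\kappa\le2\log x$. We can therefore fix $\kappa\in[\kappa_2,\kappa_3]$ at which $\beta\le Cg\log x$.

Let $K=x^{1/4}$ and $\Xi=\mathrm{tr}(\rho_KB_\eta)$, so that $\mathrm E\,\Xi=g$ by (A.8). The Poincaré inequality, mass transport and (A.9) give
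$$\mathrm{Var}\,\Xi\le2\kappa\|\rho_K\|\sum_j\mathrm E\,\mathrm{tr}\big(\rho_K\,\delta_{(j,U)}B\big)=2\kappa\|\rho_K\|\,\beta\le Cx^{-a}g,\qquad a:=\alpha/10 .$$
By the Paley–Zygmund inequality, $\mathrm P(\Xi\ge g/2)\ge c\min(1,x^ag)$.

*Step 3: from imaginary to real ages.* On the event $\{\Xi\ge g/2\}$, there are $s\in[0,K]$ and a unit vector $v$ such that the entire function $\phi(\zeta)=v^*B_\eta^{1/2}e^{-\zeta Q}e_o$ satisfies $|\phi(-is)|\ge1/(2x)$. We claim that, for large $x$, the set $\{u\in[0,\Delta]:|\phi(u)|\le e^{-x/4}\}$ has measure less than $\Delta/2$.

Otherwise, this set contains $p=\lceil\sqrt x\,\rceil$ points at mutual distance at least $\Delta/(2p)$. At $-is$, the Lagrange interpolant of $\phi$ through these points has modulus at most
$$e^{-x/4}\sum_{l=1}^p\frac{(2p(K+\Delta)/\Delta)^{p-1}}{(l-1)!\,(p-l)!}\le e^{-x/4}(CK)^p .$$
On the right half-plane, $|\phi^{(p)}|\le\|Q\|^p$. By the Hermite–Genocchi formula, the interpolation error at $-is$ is at most $(\|Q\|(K+\Delta))^p/p!\le(CK/p)^p$. Both bounds are $o(1/x)$, which is a contradiction.

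For at least half of the ages $u$, we thus have $\langle\gamma(o,u),B_\eta\gamma(o,u)\rangle\ge e^{-x/2}$. The determinant in $\mathcal L$ is then at least $e^{x/2}$. Together with Step 2, this gives
$$\mathcal L(\kappa,e^{-x})\ge cx\min\{1,x^ag(\kappa_3,e^{-x})\}.$$

*Step 4: iteration.* By Lemma A.3, $\Phi(\kappa_1,x)=o(x)$. Comparing the last bound with (A.11) shows that the minimum is less than one for large $x$. Hence, whether or not the supposition of Step 2 holds,
$$g(\kappa_3,e^{-x})\le x^{-2}+Cx^{-1-a}\,\Phi(\kappa_1,x)\quad\text{for all large }x.$$
Consequently, $\Phi(\kappa_1,x)=O(x^q)$ with $q\ge0$ implies $\Phi(\kappa_3,x)=O(x^{(q-a/2)_+})$. We start from $q=1$ and apply this finitely many times, along increasing values between $1/2$ and the given $\kappa$. This leads to $q=0$. ∎

## Appendix B. Proofs below the threshold

### B.1. Proof of Theorem 3.1(i)

By a diagonal argument, it suffices to take any subsequence of the graphs, any $\sigma_n\to0$ and any background noises, and to show that the risk tends to zero along a further subsequence.

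Draw $\mu'_n$ from the conditional law of $\mu_n$ given $X$, conditionally independently of $\mu_n$. The smallest mean squared error per node for $(\mathcal I_j)$ then equals
$$\frac1{2d}\sum_j\mathrm E(\mathcal I_j-\mathcal I'_j)^2 .\tag{B.1}$$
The marks at each node have fixed marginal laws, so they are tight. Along a subsequence, $(G_n,\mu_n,\mu'_n)$ therefore converges locally in law to an invariant coupling $(\mu,\mu')$ on $G$. We check the two hypotheses of Lemma A.5.

First, the absolute row sums of $Q$ are at most $2\theta_2$, so
$$\sum_{j\notin\mathcal N_R(i)}\ \sup_{u\le\Delta}\big|(e^{-uQ})_{ij}\big|\le\sum_{p>R}\frac{(2\theta_2\Delta)^p}{p!}.\tag{B.2}$$
Each coordinate of $\xi$ is thus approximated in $L^2$, uniformly in $n$, by a continuous function of the nearby marks. Since
$$\mathrm E\|\xi_n-\xi'_n\|^2\le4\,\mathrm E\|X-\xi_n\|^2\le C\sigma_n^2d,$$
the limit satisfies $\xi=\xi'$.

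Second, Lemma A.2(ii) and (A.2) give $\mathrm E\langle e_o,B_\eta(\omega+\omega')e_o\rangle\ge1-2\kappa$ for every $\eta>0$. Letting $\eta\downarrow0$ yields $\dim T(\omega+\omega')\le2\kappa$.

Hence $\mu=\mu'$. The variable $\mathcal I_j$ is an almost everywhere continuous function of the mark at $j$, and it has a fixed square-integrable law. By uniform integrability, (B.1) tends to zero. ∎

### B.2. Proof of Theorem 3.2

On $G$ itself, let $\mu$ and $\mu'$ be conditionally independent copies given $\xi$. This coupling is invariant and satisfies $\xi=\xi'$.

Let $\Lambda$ run through finite sets with negligible boundary. We apply Appendix A.2 with $d=|\Lambda|$ and $X=\xi|_\Lambda$, using the curves $\gamma(j,u)|_\Lambda$ for $j\in\Lambda$. The remainder $\chi$ is the contribution of the jumps outside $\Lambda$. It is independent of the jumps inside, and $\mathrm E\|\chi\|^2=o(|\Lambda|)$ by (B.2).

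Restricting the coordinates to $\Lambda$ can only decrease the infimum (A.1) at $x=e_j$, $j\in\Lambda$. The proof of (A.2) therefore applies to these curves, and Lemma A.2(ii) again gives $\dim T(\omega+\omega')\le2\kappa$. By Lemma A.5, $\mu=\mu'$. In other words, $\mu$ is almost surely a measurable function of $\xi$.

Bounded Lipschitz functions of finitely many coordinates are dense among the square-integrable functions of $\xi$. We can thus choose $R$ and $\Psi$ such that
$$\mathrm E\big|\mathcal I_o-\Psi(\xi|_{\mathcal N_R(o)})\big|^2\le\varepsilon/2 .$$

Choose $R_n\to\infty$ so slowly that all but a vanishing fraction of the nodes $j$ of $G_n$ have an $R_n$-ball isomorphic to that of $G$, and use these isomorphisms as the identifications. By (B.2), the last display holds at these nodes up to a uniform $o(1)$. The other nodes contribute $o(1)$ to the average. Finally, $\mathrm E\|\widetilde X-\xi\|^2\le C\sigma^2d$, the function $\Psi$ is Lipschitz, and each node lies in a bounded number of $R$-balls. Replacing $\xi$ by $\widetilde X$ and $\mathbb J$ by $\mathbb L$ therefore gives the bound $\varepsilon+C_\varepsilon\sigma^2$. ∎

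## Appendix C. Proofs of the lower bounds and of the information formula

Here $\mathbb Z$ is a standard Brownian motion. The observed innovation has the law of $\xi+\sigma\Omega^{1/2}W$, where $c\mathbf I\preceq\Omega\preceq C\mathbf I$.

### C.1. Proof of Theorem 3.1(ii)

We first apply Appendix A.2 with $\chi=0$. Take $r=\lceil s^{-1/2}\rceil$ in Lemma A.1 and $\eta=s^{1/12}$ in (A.5). This gives
$$\mathrm E\|w_s\|^2\le\mathrm E\|w_s^r\|^2\le\mathrm E\,\mathrm{tr}\,B_{s^{1/12}}(\omega)+Cs^{1/12}d .\tag{C.1}$$
We also have $\mathrm E\|w_s\|^2\le d$ and $h(\xi+W)\ge0$. By (A.6), (A.2) and Fatou's lemma, for every $s\in(0,1]$,
$$\liminf_n\frac{h(\xi+sW)}d\ge-\int_0^1\big(g(\kappa,v^{1/12})+Cv^{1/12}\big)\frac{dv}v .\tag{C.2}$$
The right-hand side does not depend on $s$. By Lemma A.6, it is finite whenever $\kappa>1/2$.

Colour each jump red independently with a probability $p>0$ such that $(1-p)\kappa>1/2$, and blue otherwise. Since $\mathrm E\|X\|^2\le Cd$, we have $h(X)\le Cd$. Applying (C.2) to the blue jumps shows that, for all $n$ large enough depending on $\sigma$,
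$$I(\mu^{\rm red};X)=h(X)-h(\xi^{\rm blue}+\sigma\Omega^{1/2}W)\le Cd-h(\xi^{\rm blue}+c\sigma W)\le Cd,$$
where $C$ does not depend on $\sigma$.

Let $S$ be the set of nodes that have exactly one jump in the step, this jump being red and occurring before $\tau$. Then $\mathrm E|S|=cd$ and $H(S)\le d\log2$. Given $S$, the variables $\mathcal I_S=(\mathcal I_j)_{j\in S}$ are i.i.d. with density $f$ and are functions of $\mu^{\rm red}$. As $f$ is bounded, $h(f)>-\infty$, and so
$$h(\mathcal I_S\mid X,S)\ge\mathrm E|S|\,h(f)-I(\mu^{\rm red};X)-H(S)\ge-Cd .\tag{C.3}$$

Let $\mathcal E$ be the total mean squared error of any estimator of $(\mathcal I_j)$ based on $X$. The Gaussian maximum entropy bound and Jensen's inequality give
$$h(\mathcal I_S\mid X,S)\le\frac{\mathrm E|S|}2\log\frac{2\pi e\,\mathcal E}{\mathrm E|S|}.$$
Hence $\mathcal E\ge cd$. It follows that $\liminf_n\mathcal R_n^{1/2}\ge c-C\sigma$, which proves the claim for $\sigma_0$ small enough. ∎

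### C.2. Proof of Theorem 3.4

Apply Appendix A.2 to the curves $\Omega^{-1/2}\gamma$, with $\chi=0$. Then $\mathrm{eff}_n(\sigma)=d^{-1}\mathrm E\|w_\sigma\|^2$. The ordered eigenvalues of $\Omega^{-1/2}M\Omega^{-1/2}$ are at least $c$ times those of $M$. By (C.1) and (A.2),
$$\limsup_n\mathrm{eff}_n(\sigma)\le g(\kappa,\sigma^{1/12}/c)+C\sigma^{1/12}.$$
By Lemma A.3, the right-hand side tends to $(1-2\kappa)_+$ as $\sigma\downarrow0$.

Conversely, Lemma A.2(i) and Fatou's lemma show that the average of $\limsup_n\mathrm{eff}_n(\sigma)$ with respect to $d\sigma/\sigma$ over $[\varepsilon,1/\log(1/\varepsilon)]$ is at least $1-2\kappa-o(1)$ as $\varepsilon\to0$. Since $\mathrm{eff}_n\ge0$, this proves the result. ∎

### C.3. Proof of Proposition 3.5

On the complete graph, put $q_0=\theta_2-\theta_1/(d-1)$ and $q_1=\theta_2+\theta_1$. Then $\xi=\xi^0+d^{-1}V\mathbf 1$, where
$$\xi^0_j=\sum_{m:\,j_m=j}z_me^{-q_0u_m},\qquad V=\sum_mz_m\big(e^{-q_1u_m}-e^{-q_0u_m}\big),\qquad\mathrm{Var}\,V\le Cd .$$
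On the graph with no edges, the same holds with $q_0=\theta_2$ and $V=0$.

Define $S$ as in Appendix C.1, with all jumps red. Given $\xi^0$ and $S$, the observation is a Gaussian channel with input $d^{-1}V\mathbf 1$, whose total variance is at most $C$ on average. Hence $I(\mathcal I_S;X\mid\xi^0,S)\le C/\sigma^2$.

Given $S$, the nodes are independent. At a node of $S$, the jump has size $z\sim f$ and an independent age $u$ that is uniform on a fixed interval. Therefore
$$h(z\mid ze^{-q_0u})=h(z)+\mathrm E\log|z|+h(e^{-q_0u})-h(ze^{-q_0u})\ge-C,$$
because $f$ is bounded with finite variance and $q_0\to\theta_2>0$. It follows that $h(\mathcal I_S\mid X,S)\ge-Cd-C/\sigma^2$. This is (C.3) as soon as $d\ge\sigma^{-2}$, and we conclude as in Appendix C.1. ∎
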